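# When Hypernetworks Are Warranted: A Regret Separation for Shallow ReLU Base Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypermodel turns a random index into the weights of a base model, and so supplies the samples that Thompson sampling needs. Dwaracherla et al. (2020) proved that linear hypermodels are universal and asked whether hypernetworks can nevertheless have statistical or computational advantages. We prove a statistical advantage of nearly the largest possible size.

We use their additive prior and their perturbed loss, minimized globally up to a small tolerance, with bias-free ReLU base networks that have one hidden layer. In input dimension $d$, we show that observing $2d-1$ actions with near-zero mean rewards can make a linear hypermodel certain about every action. The hypermodel learns a negated copy of its own prior network.

As a result, on a bandit with four unknown actions, a safe action and time-varying availability, linear hypermodels incur regret $T/\mathrm{polylog}(T)$. For a prior of width four and polylogarithmic prior and perturbation scales, this holds for every trainable width of at least eight, every index dimension of at least two per layer, and every constant regularization strength. A ReLU hypernetwork with $\mathrm{polylog}(T)$ parameters, given the same prior and loss, incurs regret $O(\sqrt T\log T)$.

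## 1 Introduction

An agent that learns from its own actions must do two things with its uncertainty. It must become confident about actions it has tried often, or it will waste reward on them. It must also stay uncertain about actions that its data do not determine, or it will never try them.

Dwaracherla et al. (2020) proposed representing this uncertainty by a *hypermodel*, a trainable map from a random index to base model parameters. Their agent adds a fixed random *prior network* to a trainable *differential network* and fits the sum to perturbed data. The hypermodel may be linear, or it may be a neural network, called a *hypernetwork*. They proved that linear hypermodels with suitable neural base models can approximate any distribution over bounded functions on a finite domain. They left open whether hypernetworks offer anything once learning is taken into account.

We answer this for bias-free ReLU base networks with one hidden layer, assuming that training nearly minimizes the loss. Our results take up three questions.

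**Q: Do linear hypermodels retain uncertainty about untried actions?**
**A: Not in general.** Enough observations of $2d-1$ particular actions with near-zero mean rewards erase their uncertainty on the whole unit ball. The prior network can have far more than $2d-1$ degrees of freedom (Theorem 1).

**Q: Can tuning rescue linear hypermodels?**
**A: Not by enlarging the differential network or the index, or by changing a constant regularization strength.** One schedule of available actions, which includes a safe action with known reward, forces nearly linear regret for all these choices (Theorem 2).

**Q: Do hypernetworks explore efficiently?**
**A: Yes, on any fixed finite set of pairwise nonparallel unit actions, if the prior has at least as many units as there are actions.** With suitable hyperparameters, every near-minimizer over fully connected ReLU hypernetworks of polylogarithmic size gives regret $O(\sqrt T\log T)$ (Theorem 3).

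Regret guarantees for linear hypermodels and ensembles have mostly concerned linear base models (Li et al., 2025; Janz et al., 2026; Hwang and Oh, 2026). Jia et al. (2022) analyze perturbed rewards for networks in the kernel regime. Galanti and Wolf (2020) give approximation-theoretic advantages of hypernetworks. We know of no earlier regret separation between hypernetworks and linear hypermodels. Additive priors are due to Osband et al. (2018). Ciosek et al. (2020) showed that fitting prior samples separately gives conservative uncertainty estimates, and Theorem 1 shows that fitting them jointly with a linear hypermodel can destroy this property. The closest negative results concern factorized variational approximations. These lack in-between uncertainty in shallow networks (Foong et al., 2020) and revert to the prior in wide networks with odd activations (Coker et al., 2022). Our lower bound permits arbitrary correlations among weights and any regularization strength.

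## 2 Hypermodel Architectures and Training

The index is a standard Gaussian vector $z=(\zeta,\xi)\in\mathbb R^m\times\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$. For a function $\Phi$ of the index, $\|\Phi\|_p=(\mathbb E_z|\Phi(z)|^p)^{1/p}$ and $\|\Phi\|=\|\Phi\|_2$. Throughout, the input dimension is $d\ge2$ and the horizon is $T\ge3$.

### 2.1 Prior and Differential Models

The prior model has width $N$ and scale $\tau>0$. It equals $\tau F(x,z)$, where
$$F(x,z)=\sum_{j=1}^N(b_j\cdot\zeta)\,(c_j(x)\cdot\xi)_+,\qquad c_j(x)=\sum_{i=1}^d x_i c_{ji}.$$
The vectors $b_j$ and $c_{ji}$ are drawn independently and uniformly from the unit sphere of $\mathbb R^m$, and then fixed. We denote their collection by $B$. This is the block-diagonal prior of Dwaracherla et al. (2020, Section 4.2), with one block of the index for each layer.

The differential model has width $M$ and parameters $\theta=(v_r,u_r)_{r\le M}\in(\mathbb R\times\mathbb R^d)^M$:
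$$h_\theta(x)=\sum_{r=1}^M v_r\,(u_r\cdot x)_+.$$
A hypermodel $g_\nu$ maps $z$ to $\theta$, and the sampled reward function is
$$f(x,z)=\tau F(x,z)+h_{g_\nu(z)}(x).$$

### 2.2 Linear Hypermodels and Hypernetworks

For a *linear hypermodel*, $g_\nu$ ranges over all affine maps. For a *hypernetwork*, it ranges over all fully connected ReLU networks of a given width and depth, with biases and an affine output layer.

### 2.3 Training

Each observation $(x,y)$ is stored with an independent vector $a$, uniform on the unit sphere of $\mathbb R^{2m}$. Given a perturbation scale $\sigma\ge0$ and a regularization strength $\lambda>0$, the loss is
$$\mathcal L(\nu)=\mathbb E_z\Big[\sum_{(x,y,a)}\big(y+\sigma\,a\cdot z-f(x,z)\big)^2+\lambda|g_\nu(z)|^2\Big].$$
Up to a constant factor, this is the loss of Dwaracherla et al., with $\sigma=\sigma_w$ and $\lambda=\sigma_w^2/\sigma_p^2$. We center the penalty at zero in place of their small initial parameters.

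Call a hypermodel *trained* if its loss is within $\lambda/T$ of the infimum over its class. Our results hold for every way of choosing a trained hypermodel.

Let $n_x$ be the number of observations of $x$, and let $\bar y_x(z)$ be the average of their perturbed responses $y+\sigma a\cdot z$. Up to a term that does not depend on $\nu$, the loss equals
$$\sum_{x:\,n_x>0}n_x\|\bar y_x-f(x,\cdot)\|^2+\lambda\|g_\nu\|^2.\tag{1}$$

## 3 Exploration Scheme

Let $\mathcal X$ be a finite set of unit vectors with unknown mean rewards $\mu(x)\in[-1,1]$. A *schedule*, fixed in advance, offers a nonempty subset of $\mathcal X$ in each period. It may also offer a *safe action* with a known reward in $[-1,1]$, which can vary between periods. Playing $x\in\mathcal X$ returns $\mu(x)$ plus independent $N(0,1)$ noise. Playing the safe action adds no data.

In each period, Thompson sampling takes a hypermodel trained on the current data and draws a fresh index $z$. It plays an offered action that maximizes $f(x,z)$, valuing the safe action at its known reward. Hyperparameters may depend on $T$ but stay constant during a run.

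We write $\mathrm{Regret}(T)$ for the expected sum of the gaps between the best offered mean reward and the mean reward of the action played. The expectation includes the draw of $B$.

## 4 Do Linear Hypermodels Retain Uncertainty?

Consider the $2d-1$ actions
$$S=\{e_1,\dots,e_d\}\cup\{(e_1+e_i)/\sqrt2:\ 2\le i\le d\}.$$

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $N\ge1$, $m\ge2$ and $M\ge N+2d$. With probability at least $0.9$ over $B$, the following holds for every data set that contains at least $n\ge1$ observations of each action in $S$ and no other observations. If*
$$\varepsilon:=\frac{\max_{x\in S}\|\bar y_x\|+1/T}{\tau}+\sqrt{\frac{\lambda}{n\tau}}\le1,$$
*then every trained linear hypermodel satisfies*
$$\Big\|\sup_{|x|\le1}|f(x,\cdot)|\Big\|_p\le\tau\,p\,(Nd)^C\,\varepsilon^{1/36}\qquad\text{for all }p\ge2.$$

The proof is in Appendix A. To interpret the result, suppose that the actions in $S$ have mean zero. Then $\varepsilon$ vanishes as $n$ and $T$ grow, and sampled rewards vanish at *every* action. The data do not justify this conclusion. When $N\ge2d$, a network with the prior's architecture can vanish on $S$ and take any value at
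$$x^\circ=(e_1-e_2)/\sqrt2.$$

The reason is that confidence at $x$ requires cancelling the whole function $z\mapsto\tau F(x,z)$. The kinks of this function reveal the prior's weights. A unit with affine weights has only one kink, so the differential network must reproduce the prior's kinks one by one. The cheapest way to do so on all of $S$ is to copy each prior unit with the opposite sign. These copies cancel the prior everywhere.

Expressiveness is not the obstacle. Adding the unit $\zeta_1(-x_2)_+$ would restore uncertainty at $x^\circ$ without changing any prediction on $S$. The loss gives the hypermodel no reason to pay for this unit.

## 5 Can Tuning Rescue Linear Hypermodels?

Strong regularization delays the copying, but it also delays confidence about tried actions. The following schedule on $\mathcal X=S\cup\{x^\circ\}$ exposes both failures. It depends only on $d$ and $T$.

- The first $\lfloor T/2\rfloor$ periods repeat a cycle. The cycle first offers each action of $S$ alone. It then offers $e_1$ against a safe reward $2^{-l}$, for each $l=1,\dots,\lceil\log_2T\rceil$.
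- Every remaining period offers $x^\circ$ against a safe reward $1/2$.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let*
$$\Lambda=Nd\,(\tau+1/\tau)(1+\sigma)\log T.$$
*Suppose that $|\mu(x)|\le\Lambda^{-C}$ for $x\in S$ and $\mu(x^\circ)\ge3/4$. For every $m\ge2$, $M\ge N+2d$ and $\lambda>0$, Thompson sampling with trained linear hypermodels satisfies, on the schedule above,*
$$\mathrm{Regret}(T)\ge T/\Lambda^C-1.$$

The proof is in Appendix B. The bound does not involve $M$, $m$ or $\lambda$. It also covers training without perturbations, which Dwaracherla et al. preferred in their neural network experiments.

## 6 Do Hypernetworks Explore Efficiently?

A hypernetwork can choose differential weights almost separately for each index. For a given index, it has only one number to cancel at each tried action. When these numbers are moderate, the differential network is moderate too, even if the prior sample is very large at an untried action. Such indices drive exploration.

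**Theorem 3.** *Let $\mathcal X$ consist of $K$ pairwise nonparallel unit vectors, and let $N\ge K$. There is a constant $C_*=C_*(\mathcal X,N)$ with the following property. Take*
$$\tau=\sigma=4\sqrt{\log T},\qquad\lambda=1,\qquad M\ge C_*,\qquad m\ge C_*\log T,$$
*and let the hypernetwork's width and depth both be at least $C_*\log^3T$. For every $\mu\in[-1,1]^{\mathcal X}$ and every schedule, Thompson sampling with trained hypernetworks satisfies*
$$\mathrm{Regret}(T)\le C\sqrt{KT\log(2K)}\,\log T+C_*,$$
*where $C$ is universal.*

The proof is in Appendix C. The hypernetwork has no special structure, and both layers of the differential network are trained. Combining Theorems 2 and 3 gives the separation.

**Corollary 4.** *Take $d=2$, $N=4$, $\tau=\sigma=4\sqrt{\log T}$ and the schedule of Section 5. Let $\mu=0$ on $S$ and $\mu(x^\circ)=1$. For all sufficiently large $T$:*

1. *Trained linear hypermodels incur regret at least $T/(\log T)^{O(1)}$, uniformly over $m\ge2$, $M\ge8$ and $\lambda>0$.*
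2. *Trained hypernetworks with $(\log T)^{O(1)}$ parameters, configured as in Theorem 3, incur regret $O(\sqrt T\log T)$.*

Both conclusions also hold for Bayesian regret when $\mu$ is uniform on $[-1,1]^4$. Indeed, the hypothesis of Theorem 2 then has probability $\Lambda^{-3C}/8$, and Theorem 3 applies to every $\mu$.

## 7 Conclusion

Universality does not make linear hypermodels a substitute for hypernetworks. With the same shallow ReLU base model, prior and loss, the choice between them can decide whether regret is nearly linear or of order $\sqrt T$, up to logarithms.

Our results concern near-global minimizers and make no claim about the path taken by stochastic gradient descent. The lower bound uses changing availability. It does not cover deeper base networks, biases, constrained linear hypermodels or time-varying regularization. The constant $C_*$ is not explicit, and we have not optimized exponents. Whether deep differential networks also copy their priors remains open.

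## A Linear Hypermodels Copy Their Priors

Weight decay on a ReLU unit amounts to a penalty on the product of its input and output norms (Neyshabur et al., 2015). We combine this fact with a dual certificate, following the method of super-resolution (Candès and Fernandez-Granda, 2014). Related certificates and test functions appear in teacher–student analyses (Akiyama and Suzuki, 2021; Zhou et al., 2021). Our test function uses the localization of ridge functions near lines in frequency space, which Eldan and Shamir (2016) also exploit. We apply it in the index variable.

In this appendix, $C$ and $c_0$ denote positive universal constants, and $X\lesssim Y$ means $X\le(Nd)^CY$. We pad $b_j$ and $c_{ji}$ with zeros to obtain vectors in $\mathbb R^{2m}$, so that every $b_j$ is orthogonal to every $c_{j'i}$. We identify a vector with the linear function of $z$ that it defines. We write $\sin(\cdot,\cdot)$ for the sine of the angle between two lines, which satisfies the triangle inequality.

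### A.1 Detecting a Kink

For orthonormal vectors $b,c$ and $L\ge2$, define
$$\mathcal T^L_{b,c}(\Phi)=-\sqrt{2\pi}\,L^2\,\mathbb E_z\big[\Phi(z)\,(b\cdot z)\cos(Lc\cdot z)\big].$$
By Cauchy–Schwarz, $|\mathcal T^L_{b,c}(\Phi)|\le3L^2\|\Phi\|$.

**Lemma 5.** *Let $v=\alpha+\beta\cdot z$ and $u=\omega+\gamma\cdot z$ satisfy $\|v\|=\|u\|=1$. Put $\Delta=\min_\pm\|v\pm b\|+\min_\pm\|u\pm c\|$. Then:*

1. *If $\gamma=0$ or $\sin(\gamma,c)\ge L^{-1/2}$, then $|\mathcal T^L_{b,c}(vu_+)|\le C/L$.*
2. *If $v=b$ and $u=\pm c$, then $|\mathcal T^L_{b,c}(vu_+)-1|\le C/L$.*
3. *In all cases, $|\mathcal T^L_{b,c}(vu_+)|\le1-c_0\Delta^4+C/L$, where $c_0\Delta^4\le1$.*

**Proof of Lemma 5:** Since $\Delta\le2\sqrt2$, taking $c_0\le1/64$ ensures $c_0\Delta^4\le1$. Part 3 then follows from part 1 whenever part 1 applies. If $\gamma=0$, the expectation defining $\mathcal T$ is $\omega_+(\beta\cdot b)e^{-L^2/2}$, which proves part 1 in that case.

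Otherwise, let $e=\gamma/|\gamma|$, $g=e\cdot z$ and $t=\omega/|\gamma|$. Decompose
$$Lc=ke+y,\qquad\beta=\beta_\parallel e+\beta_\perp,\qquad y,\beta_\perp\perp e.$$
Then $|y|=L\sin(\gamma,c)$ and $k^2=L^2-|y|^2$. Because $b\perp c$, we also have $|b\cdot e|\le|y|/L$.

Let $\varphi$ be the standard normal density. Integrating over the directions orthogonal to $e$ gives
$$\mathcal T^L_{b,c}(vu_+)=-\sqrt{2\pi}L^2|\gamma|e^{-|y|^2/2}\,\mathrm{Re}\int_{-t}^\infty(g+t)P(g)\varphi(g)e^{\mathrm ikg}\,dg,$$
where
$$P(g)=(\alpha+\beta_\parallel g+\mathrm i\,\beta_\perp\cdot y)\big((b\cdot e)g+\mathrm i\,b\cdot y\big)+\beta_\perp\cdot b.$$
The coefficients of $P$ are at most $C(1+|y|)^2$ in modulus, and $|\gamma|(1+|t|)\le\sqrt2$. If $|y|^2\ge L$, the whole expression is therefore at most $CL^4e^{-L/2}$ in absolute value. This proves part 1.

Now let $|y|^2<L$, so that $L^2/k^2=1+O(1/L)$. Three integrations by parts show that the integral equals
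$$-\frac{P(-t)\varphi(t)e^{-\mathrm ikt}}{k^2}+O\Big(\frac{(1+|t|)(1+|y|)^2}{|k|^3}\Big).$$
The term containing $b\cdot e$ contributes $O(1/L)$ to $\mathcal T$. Hence $\mathcal T^L_{b,c}(vu_+)=\mathrm{Re}(e^{-\mathrm ikt}Z)+O(1/L)$, where
$$Z=|\gamma|e^{-(t^2+|y|^2)/2}\big[\beta_\perp^\top(I-yy^\top)b+\mathrm i(\alpha-\beta_\parallel t)(b\cdot y)\big].$$
In part 2 we have $t=0$, $y=0$ and $Z=1$, which proves that part.

For part 3, use $(1+t^2)e^{-t^2}\le1$ and $\alpha^2+\beta_\parallel^2+|\beta_\perp|^2=1$ to obtain
$$|Z|\le|\gamma|e^{-|y|^2/2}\max\{1,|y|,|y|^2-1\}\le1.$$
The middle expression is below $2/3$ when $|y|\ge1$. When $|y|<1$, we also have $|Z|\le|\beta\cdot b|+3|y|$.

Put $\eta=1-|Z|$. If $\eta\le1/3$, these bounds give
$$|\gamma|\ge1-\eta,\qquad|y|^2\le3\eta,\qquad|\beta\cdot b|\ge1-C\sqrt\eta.$$
The first two imply $|\gamma\cdot c|\ge1-C\eta$, and so $\Delta^4\le C\eta$. If $\eta>1/3$, the same inequality holds because $\Delta$ is bounded. Thus $|Z|\le1-c_0\Delta^4$. **q.e.d.**

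### A.2 A Generic Prior

Put $\delta=1/(30N^2d)$. Let $\mathcal G$ be the event that, in each of the following families, all vectors have norm at least $\delta$ and all pairwise sines are at least $\delta$:

- the $N$ vectors $b_j$;
- for each $i$, the $N$ vectors $c_{ji}$;
- for each $i\ge2$, the $2N$ vectors $c_{j1}\pm c_{ji}$.

Two independent uniform directions in $\mathbb R^m$ have sine below $\delta$ with probability at most $\delta$. For $m=2$ the probability is $(2/\pi)\arcsin\delta$. It decreases with $m$ because the squared sine has law $\mathrm{Beta}((m-1)/2,1/2)$.

The vectors $c_{j1}+c_{ji}$ and $c_{j1}-c_{ji}$ are orthogonal, and their norms are at least $\sin(c_{j1},c_{ji})$. A union bound over at most $3N^2d$ pairs of independent directions gives $\mathbb P(\mathcal G)\ge0.9$.

Define $\mathcal T_i^L=\sum_j\mathcal T^L_{b_j,c_{ji}}$. On $\mathcal G$, parts 1 and 2 of Lemma 5 give
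$$\mathcal T_i^L(F(e_i,\cdot))\ge N-CN^2/L\qquad\text{for }L\ge\delta^{-2}.\tag{2}$$

### A.3 Recovering the Prior Units

**Proof of Theorem 1:** Work on $\mathcal G$, and write $[\Phi]_p=\|\sup_{|x|\le1}|\Phi(x,\cdot)|\|_p$. Gaussian hypercontractivity gives $\|\Phi\|_p\le(p-1)^{k/2}\|\Phi\|$ for polynomials of degree $k$ and $p\ge2$. In particular, for affine $v$ and vector-valued affine $u$,
$$\big\|\,|v|\,|u|\,\big\|_p\le2p\|v\|\|u\|.\tag{3}$$

*Step 1: a tight budget.* Rescaling a unit's input and output weights inversely leaves its function unchanged. Its least possible penalty $\|v\|^2+\|u\|^2$ under such rescaling is $2\|v\|\|u\|$. Thus $N$ units can represent $-\tau F$ with total penalty $2\sqrt dN\tau$.

On $S$, the indicators of $e_1$, of $e_i$, and of $(e_1+e_i)/\sqrt2$, for $i\ge2$, are respectively
$$(x_1-x_2-\dots-x_d)_+,\qquad(x_i-x_1)_+,\qquad\sqrt2\big[(x_i)_+-(x_i-x_1)_+\big].$$
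So another $2d-1$ units, with constant input weights and affine output weights, fit every $\bar y_x$ exactly. Their penalty is $\lesssim\max_x\|\bar y_x\|$. Comparing a trained hypermodel with this one in (1) gives
$$\sum_{x\in S}n_x\|\bar y_x-f(x,\cdot)\|^2+\lambda\|g_\nu\|^2\le\lambda\tau\big(2\sqrt dN+(Nd)^C\varepsilon\big).$$

Define $G(x,z)=-h_{g_\nu(z)}(x)/\tau$, so that $f=\tau(F-G)$. Discard units whose input or output weights vanish identically, and normalize the rest to write
$$G(x,z)=\sum_rw_r\,v_r(z)\,(u_r(z)\cdot x)_+,\qquad w_r>0,\quad\|v_r\|=1,\quad\|u_r\|=\sqrt d.$$
We call $w_r$ the mass of unit $r$. Since $\sum_rw_r\le\|g_\nu\|^2/(2\sqrt d\tau)$, the comparison yields
$$\sum_rw_r-N\lesssim\varepsilon,\qquad\|G(x,\cdot)-F(x,\cdot)\|\lesssim\varepsilon\quad(x\in S).\tag{4}$$
By (3), $[G-F]_p\lesssim p$. This proves the theorem if $\varepsilon^{1/36}\ge\delta^2/9$, so assume the opposite.

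*Step 2: units lie near the prior's units, up to signs.* Take $L=\varepsilon^{-1/3}$. Let $u_{ri}$ be the $i$th coordinate of $u_r$, and put $a_{ri}=\|u_{ri}\|$. Let $\Delta_{ri}$ be the minimum over $j$ of the quantity $\Delta$ in Lemma 5, comparing $(v_r,u_{ri}/a_{ri})$ with $(b_j,c_{ji})$. Set $\Delta_{ri}=0$ if $a_{ri}=0$.

Since $L^{-1/2}<\delta/3$, part 1 of Lemma 5 applies to all but at most one $j$. Using part 3 for a remaining $j$ gives
$$\mathcal T_i^L(G(e_i,\cdot))\le\sum_rw_ra_{ri}\big(1-c_0\Delta_{ri}^4+CN/L\big).$$
By (2) and (4),
$$N-\mathcal T_i^L(G(e_i,\cdot))\lesssim1/L+L^2\varepsilon\lesssim\varepsilon^{1/3}.$$
The normalization $\sum_ia_{ri}^2=d$ implies $\sum_ia_{ri}=d-\frac12\sum_i(a_{ri}-1)^2$. Summing the last two displays over $i$ and using the mass bound in (4), we get
$$\sum_rw_rE_r\lesssim\varepsilon^{1/3},\qquad E_r:=\sum_i\big[(a_{ri}-1)^2+a_{ri}\Delta_{ri}^4\big].\tag{5}$$

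A *template* is a pair $v^*=s_0b_j$, $u^*=(s_1c_{j1},\dots,s_dc_{jd})$, with signs $s_0,\dots,s_d\in\{\pm1\}$. Let $D_r$ be the least value of $\|v_r-v^*\|+\|u_r-u^*\|$ over templates. We claim that $D_r\lesssim E_r^{1/4}$.

If $E_r<\delta^4/32$, then every $a_{ri}\ge1/2$ and every $\Delta_{ri}\le(2E_r)^{1/4}<\delta/2$. The separation of the $b_j$ forces the same minimizing $j$ for all $i$, and hence $D_r\le C\sqrt d\,E_r^{1/4}$. If $E_r\ge\delta^4/32$, the claim follows from $D_r\le2+2\sqrt d$.

Hölder's inequality and (5) now give $\sum_rw_rD_r\lesssim\varepsilon^{1/12}$. Replace each unit by a nearest template, with label $j(r)$ and signs $s_{r0},\dots,s_{rd}$. Call the resulting network $G^*$. By (3),
$$[G-G^*]_p\lesssim p\,\varepsilon^{1/12}.\tag{6}$$

*Step 3: the signs agree.* Put $\rho=\varepsilon^{1/36}$. Fix $i\ge2$ and $j$. Let $x=(e_1+e_i)/\sqrt2$ and $c=c_j(x)/|c_j(x)|$. By (4) and (6),
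$$\big|\mathcal T^{1/\rho}_{b_j,c}\big(G^*(x,\cdot)-F(x,\cdot)\big)\big|\lesssim\rho^{-2}\varepsilon^{1/12}=\rho.$$
Parts 1 and 2 of Lemma 5 evaluate this functional term by term. A template with $j(r)=j$ and $s_{r1}=s_{ri}$ gives $s_{r0}|c_j(x)|+O(\rho)$. Every other template gives $O(\rho)$, by the definition of $\mathcal G$. The function $F(x,\cdot)$ gives $|c_j(x)|+O(N\rho)$. Dividing by $|c_j(x)|\ge\delta/\sqrt2$, we obtain
$$\Big|\sum_{r:\ j(r)=j,\ s_{r1}=s_{ri}}s_{r0}w_r-1\Big|\lesssim\rho.\tag{7}$$

Sum over $j$ and compare with the mass bound in (4). The units with $s_{r0}=-1$ or $s_{r1}\ne s_{ri}$ have total mass $\lesssim\rho$. This holds for each $i\ge2$. Therefore, apart from mass $\lesssim\rho$, every unit of $G^*$ has the form $(b_j\cdot z)(\pm c_j(x)\cdot z)_+$. Let $w_j^+$ and $w_j^-$ be the masses of these two forms. By (7), $|w_j^++w_j^--1|\lesssim\rho$.

*Step 4: the remainder is linear in $x$.* Define
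$$Q(x,z)=-\sum_jw_j^-(b_j\cdot z)(c_j(x)\cdot z).$$
The identity $(-t)_+=t_+-t$, together with Step 3, (3) and (6), gives $[G-F-Q]_p\lesssim p\rho$. By (4), it follows that $\|Q(e_i,\cdot)\|\lesssim\rho$ for every $i$. Since $Q$ is linear in $x$ and quadratic in $z$,
$$[Q]_p\le\sum_i\|Q(e_i,\cdot)\|_p\lesssim p\rho.$$
Hence $[f]_p=\tau[G-F]_p\lesssim\tau p\rho$. **q.e.d.**

## B Regret of Linear Hypermodels

Here and in Appendix C, we draw in advance the noise and the perturbation vector for each successive play of each action. This does not change the law of the interaction. Let $\bar W_{x,n}$ and $\bar A_{x,n}$ be their averages over the first $n$ plays of $x$, so that
$$\bar y_x(z)=\mu(x)+\bar W_{x,n_x}+\sigma\bar A_{x,n_x}\cdot z.$$
Each fresh index is independent of these tables, of $B$ and of the past.

**Proof of Theorem 2:** Here $\lesssim$ hides a universal power of $\Lambda\ge4$. We choose universal constants $a$, then $b$, and finally the theorem's constant $C$, each sufficiently large. The hidden powers do not depend on these choices. We may assume $T\ge\Lambda^C$, since the claim is trivial otherwise.

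The sequence $n(\bar W_{x,n},\sigma\bar A_{x,n})$ is a martingale with second moment $n(1+\sigma^2)$. Apply Doob's inequality on each dyadic range of $n$, and take a union bound over the ranges and over $x\in S$. With probability at least $0.9$,
$$\|\bar y_x-\mu(x)\|\lesssim n_x^{-1/2}\qquad\text{whenever }x\in S\text{ and }1\le n_x\le T.$$
Condition on tables satisfying this bound and on $B\in\mathcal G$. These events together have probability at least $0.8$.

*Case 1: $\lambda\le T/\Lambda^a$.* After the first half of the schedule, every action in $S$ has $n_x\gtrsim T$. Until $x^\circ$ is played, Theorem 1 applies with
$$\varepsilon\lesssim\Lambda^{-C}+T^{-1/2}+\Lambda^{-a/2}\lesssim\Lambda^{-a/2}.$$
Take $p=2\log T$. For large enough $a$, Theorem 1 gives $\|f(x^\circ,\cdot)\|_p\le1/(2e)$. Markov's inequality then yields
$$\mathbb P_z\big(f(x^\circ,z)\ge1/2\big)\le e^{-p}=T^{-2}.$$
So $x^\circ$ is never played with conditional probability at least $1-1/T$. Each period of the second half then costs at least $1/4$, and $\mathrm{Regret}(T)\ge T/15$.

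*Case 2: $\lambda>T/\Lambda^a$.* Applying (2) with $L$ a sufficiently large fixed power of $Nd$ shows that $\|F(e_1,\cdot)\|\ge1/(6L^2)\gtrsim1$. Also $\|F(e_1,\cdot)\|_4\lesssim1$. The law of $F(e_1,z)$ is symmetric because $F$ is odd in $\zeta$. By the Paley–Zygmund inequality, there is a universal negative power $\kappa\le1/4$ of $\Lambda$ such that
$$\mathbb P_z\big(\tau F(e_1,z)\ge2\kappa\big)\ge2\kappa.$$

Consider a period $t\le T/\Lambda^b$. The hypermodel $g=0$ has value $\lesssim t$ in (1). Every trained hypermodel therefore satisfies
$$\|g_\nu\|^2\lesssim t/\lambda+1/T\lesssim\Lambda^{a-b}.$$
Choose $b$ so that this implies $\|g_\nu\|^2\le2\kappa^2$. Since $|h_\theta(e_1)|\le|\theta|^2/2$, Markov's inequality gives $\mathbb P_z(|h_{g_\nu(z)}(e_1)|\ge\kappa)\le\kappa$. Hence $f(e_1,z)>\kappa$ with probability at least $\kappa$.

Every cycle offers $e_1$ against some safe reward in $(\kappa/2,\kappa]$. Choosing $e_1$ there costs at least $\kappa/2-\Lambda^{-C}\ge\kappa/4$. There are $\gtrsim T/\Lambda^b$ complete cycles by period $T/\Lambda^b$. Thus $\mathrm{Regret}(T)\gtrsim\kappa^2T/\Lambda^b$, which proves the claim for large enough $C$. **q.e.d.**

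## C Regret of Hypernetworks

We use three published facts.

- **Concentration** (Ledoux, 2001). On a finite product of unit spheres in $\mathbb R^m$, $m\ge3$, a function that is 1-Lipschitz for the Euclidean distance deviates from its mean by more than $t$ with probability at most $2e^{-(m-2)t^2/2}$.
- **Multiplication** (Yarotsky, 2017). A ReLU network with $O(\log(R/\epsilon))$ units approximates multiplication on $[-R,R]^2$ within $\epsilon$, for $R\ge2$ and $0<\epsilon<1$.
- **Piecewise linear maps** (Arora et al., 2018). Every continuous piecewise linear map with finitely many pieces is computed exactly by a ReLU network.

**Proof of Theorem 3:** We may assume that $T$ is sufficiently large in terms of $(\mathcal X,N)$. Smaller horizons are covered by the additive constant, since regret is at most $2T$.

*Step 1: a lower bound on the loss at each index.* For a unit vector $w$, let $\phi_w=((w\cdot x)_+)_{x\in\mathcal X}$. The functions $w\mapsto(w\cdot x)_+$ have kinks on distinct hyperplanes, so they are linearly independent. Hence the vectors $\phi_w$ span $\mathbb R^{\mathcal X}$.

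For $I\subseteq\mathcal X$, let $|\cdot|_I$ be the norm on $\mathbb R^I$ whose unit ball is the convex hull of the restrictions of all $\pm\phi_w$ to $I$. Choose $\Gamma\ge1$ such that $|R|_I\le\Gamma|R|_\infty$ for all $I$ and $R$. Every differential network satisfies
$$\big|(h_\theta(x))_{x\in I}\big|_I\le|\theta|^2/2,\qquad\max_{x\in\mathcal X}|h_\theta(x)|\le|\theta|^2/2.\tag{8}$$

Let $I$ be the set of tried actions, and put $R_x(z)=\bar y_x(z)-\tau F(x,z)$ for $x\in I$. Expression (1) equals $\mathbb E_z\ell_z(g_\nu(z))$, where
$$\ell_z(\theta)=\sum_{x\in I}n_xr_x^2+|\theta|^2,\qquad r_x=R_x(z)-h_\theta(x).$$
By (8),
$$\ell_z(\theta)\ge|r|_\infty^2+2|R(z)|_I-2\Gamma|r|_\infty\ge2|R(z)|_I-\Gamma^2.$$
The excess
$$\Xi(z)=\ell_z(g_\nu(z))-2|R(z)|_I+\Gamma^2$$
is therefore nonnegative.

*Step 2: a good event.* Put $H=20\Gamma\sqrt K$, and let $\mathbf 1_x\in\mathbb R^{\mathcal X}$ be the indicator of $x$. For a count vector $\mathbf n\in\{0,\dots,T\}^{\mathcal X}$, define
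$$U_{\mathbf n}=\{z:\ |\bar A_{x,n_x}\cdot z|\le4\sqrt K\text{ whenever }n_x>0\}.$$
We claim that there is $p_1=p_1(\mathcal X,N)>0$ such that the following hold together with probability at least $1-1/T$:

- **(a)** For all $x$ and $1\le n\le T$, we have $\sqrt n|\bar W_{x,n}|\le\sigma$ and $1/2\le\sqrt n|\bar A_{x,n}|\le2$.
- **(b)** For all $x$ and $\mathbf n$, we have $\mathbb P_z\big(z\in U_{\mathbf n},\ |F(\cdot,z)-H\mathbf 1_x|_\infty\le1\big)\ge p_1$.

The first part of (a) is a Gaussian tail bound. For the second, $\sqrt n|\bar A_{x,n}|$ is a 1-Lipschitz function of the perturbation vectors and has second moment one. Concentration and a union bound apply because $m\ge C_*\log T$.

For (b), fix tables satisfying (a). Markov's inequality gives $\mathbb P_z(U_{\mathbf n})\ge3/4$. Let
$$\psi_x(y)=(1-|y-H\mathbf 1_x|_\infty)_+.$$
Since $N\ge K$ and the $\phi_w$ span, some network of width $N$ outputs $H\mathbf 1_x$ on $\mathcal X$. By continuity, $\psi_x$ has positive expectation on the outputs of a width-$N$ network with independent standard Gaussian weights. Let $8p_1$ be the least of these expectations over $x$.

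For fixed $z$, the weights $b_j\cdot\zeta$ and $c_{ji}\cdot\xi$ are independent. As $m\to\infty$, they converge in law to standard Gaussians, uniformly over the shell on which $|\zeta|/\sqrt m$ and $|\xi|/\sqrt m$ are within $m^{-1/4}$ of one. For large $m$, this shell has probability at least $3/4$, and $\mathbb E_B\psi_x(F(\cdot,z))\ge4p_1$ on it. Hence
$$\Psi(B)=\mathbb E_z\big[\mathbf 1\{z\in U_{\mathbf n}\}\,\psi_x(F(\cdot,z))\big]$$
has mean at least $2p_1$.

For two priors $B,B'$ and any $x'\in\mathcal X$, Cauchy–Schwarz gives
$$\mathbb E_z|F_B(x',z)-F_{B'}(x',z)|\le\sum_j\big(\sqrt d\,|b_j-b_j'|+|c_j(x')-c_j'(x')|\big).$$
So $\Psi$ has a Lipschitz constant depending only on $(\mathcal X,N)$. Concentration and a union bound over the $K(T+1)^K$ pairs $(x,\mathbf n)$ prove (b).

From now on, condition on tables and a prior satisfying (a) and (b). The complementary event contributes at most $2$ to regret. By (a), in every period,
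$$\mathbb E_z|R(z)|_I\le\Gamma'\sigma,\qquad\Gamma':=\Gamma K(4+N\sqrt d).\tag{9}$$

*Step 3: a small hypernetwork has small excess.* Let $\eta=p_1/(8\Gamma')$. Choose a finite set $\mathcal W$ of unit vectors such that, for every $I$, the restrictions of $\{\pm\phi_w:w\in\mathcal W\}$ span a polytope containing the ball $\{|R|_I\le1/(1+\eta)\}$.

Triangulate the polytope's boundary using its vertices, and extend barycentric coordinates linearly over the resulting cones. This gives continuous piecewise linear functions $a_{w,s}\ge0$, for $w\in\mathcal W$ and $s=\pm1$, such that
$$\sum_{w,s}s\,a_{w,s}(R)\,(w\cdot x)_+=R_x\quad(x\in I),\qquad\sum_{w,s}a_{w,s}(R)\le(1+\eta)|R|_I.$$
Give unit $(w,s)$ the output weight $s\sqrt{a_{w,s}(R(z))}$ and the input weights $\sqrt{a_{w,s}(R(z))}\,w$. This uses $2|\mathcal W|\le M$ units and achieves $\ell_z\le2(1+\eta)|R(z)|_I$.

A ReLU hypernetwork approximates this map as follows.

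1. It computes the linear forms $b_j\cdot\zeta$, $c_j(x)\cdot\xi$ and $\bar A_{x,n_x}\cdot z$, and clips them to $[-T,T]$.
2. It computes $R$ by approximate multiplication, and applies the maps $a_{w,s}$ exactly.
3. It approximates square roots. On $[0,T^3]$, up to any fixed inverse power of $T$, the function $\sqrt a$ is a sum of $O(\log T)$ terms $\sqrt{\mathrm{clip}(a,2^k,2^{k+1})}-2^{k/2}$. Each term has a geometrically convergent Taylor series about the midpoint of its interval. Each therefore needs $O(\log T)$ approximate multiplications.

With $O(\log^3T)$ units, where the constant depends on $(\mathcal X,N)$, the output error is at most $T^{-10}$ whenever no linear form is clipped. Clipping has probability at most $e^{-T}$ for large $T$. The outputs are always bounded by a fixed power of $T$, and so is the fourth moment of $R$. Thus the approximation adds at most $1$ to the expected loss. The identity $t=t_+-(-t)_+$ embeds this network in every fully connected architecture of the stated size.

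Allowing for the training tolerance, every trained hypernetwork satisfies
$$\mathbb E_z\ell_z(g_\nu(z))\le2(1+\eta)\mathbb E_z|R(z)|_I+2.$$
By (9) and Markov's inequality, for large $T$,
$$\mathbb P_z(\Xi>\sigma)\le2\eta\Gamma'+\frac{\Gamma^2+2}{\sigma}\le\frac{p_1}2,\qquad\mathbb E_z\sum_{x\in I}n_xr_x^2\le4\Gamma'\sigma+2.\tag{10}$$

*Step 4: untried actions are soon played.* Suppose that an untried action $x$ is offered. With probability at least $p_1/2$, the event in (b) occurs and $\Xi\le\sigma$. In that case,
$$|R|_\infty\le(3+4\sqrt K)\sigma\le7\sqrt K\sigma,\qquad|g_\nu(z)|^2\le2|R|_I+\sigma\le15\Gamma\sqrt K\sigma.$$
By (8), the sampled value of $x$ is at least $(H-1-7.5\,\Gamma\sqrt K)\sigma$. Every other action, including the safe one, has value at most $(1+7.5\,\Gamma\sqrt K)\sigma$. So $x$ is played. The expected number of periods that offer an untried action is therefore at most $2K/p_1$.

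*Step 5: the remaining periods.* We use the saturation argument of Agrawal and Goyal (2013). Condition on the past, and suppose that all offered unknown actions have been tried. Put $\omega(x)=n_x^{-1/2}$, with $\omega=0$ for the safe action. For $x\in I$,
$$f(x,z)-\mu(x)=\bar W_{x,n_x}+\sigma\bar A_{x,n_x}\cdot z-r_x.$$
Let $3q$ be the probability that a standard Gaussian exceeds $4$. For large $T$, the second bound in (10) is at most $q\sigma^2$.

Define $Z=\max_{x\in I}\sqrt{n_x}\,|f(x,z)-\mu(x)|$. By (a), (10) and the Gaussian maximal inequality,
$$\|Z\|\le V:=C\sigma\sqrt{\log(2K)}.$$

Let $x^*$ be an optimal offered action. If it is safe, its sampled value equals its mean. Otherwise $f(x^*,z)\ge\mu(x^*)$ whenever $\sqrt{n_{x^*}}\bar A_{x^*,n_{x^*}}\cdot z\ge2$ and $\sqrt{n_{x^*}}|r_{x^*}|\le\sigma$. This has probability at least $2q$. With $V'=V/\sqrt q$, the event
$$\mathcal O=\{f(x^*,z)\ge\mu(x^*),\ Z\le V'\}$$
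therefore has probability at least $q$.

Call an offered action $x$ *unsaturated* if $\mu(x^*)-\mu(x)\le V'\omega(x)$. The action $x^*$ is unsaturated. Let $\bar x$ be an unsaturated action with the least $\omega$, and let $X$ be the action played. On $\mathcal O$, we have $f(X,z)\ge\mu(x^*)$, so $X$ is unsaturated. Hence $q\,\omega(\bar x)\le\mathbb E_z\omega(X)$.

For every index, $f(X,z)\ge f(\bar x,z)$, which implies
$$\mu(x^*)-\mu(X)\le V'\omega(\bar x)+Z\big(\omega(\bar x)+\omega(X)\big).$$
The expected regret of the period is thus at most $CV(\mathbb E_z\omega(X)^2)^{1/2}$.

Along any run, the sum of $\omega(X)^2$ over these periods is at most $K(1+\log T)$. By Cauchy–Schwarz, their total expected regret is at most
$$CV\sqrt{TK(1+\log T)}\le C'\sqrt{KT\log(2K)}\,\log T,$$
where $C'$ is universal. Adding $4K/p_1$ for Step 4 and $2$ for the failure of (a) or (b) completes the proof. **q.e.d.**
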